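# Outlier-Robust Independent Component Analysis with Subcubic Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis (ICA) asks for an invertible matrix $A\in\mathbb R^{d\times d}$, given samples $As$ in which $s$ has independent coordinates. We assume that every source has subexponential tails and excess kurtosis bounded away from zero, of either sign. An adversary replaces a fraction $\epsilon$ of the samples, where $\epsilon$ is below a small constant. When the kurtoses are negative, the outliers can erase the fourth cumulant. The usual remedy, certifying a sixth or higher moment, takes at least $d^3$ samples.

We give polynomial-time algorithms that use fewer samples and recover the whole unmixing matrix to relative Frobenius error $O(\sqrt\epsilon)$. Under strong contamination, $\widetilde O(d^{8/3}+d^2/\epsilon)$ samples suffice. If the data arrive in two rounds, the first corrupted before the second is drawn, $\widetilde O(d^2/\epsilon)$ samples suffice. The second bound covers i.i.d. contamination. Up to logarithmic factors, it is necessary for this accuracy even without outliers.

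## 1 Introduction

Many nonconvex estimation problems are solved by a spectral initialization followed by a local iteration. The authors of [1] robustify both steps for phase retrieval. Their initialization uses the fact that each sample contributes a positive semidefinite matrix. Outliers can therefore add large eigenvalues but cannot cancel the signal, and minimizing a Ky Fan norm over sample weights removes what they add. They suggest that this plan should extend to other tractable nonconvex problems.

We study a central such problem, in which outliers *can* cancel the signal.

**Definition 1.1 (ICA).** Fix $K\ge2$. A sample is $x=As$, where $A\in\mathbb R^{d\times d}$ is invertible and $s_1,\dots,s_d$ are independent with mean 0 and variance 1. For every $j$, we assume $\|s_j\|_{L^p}\le Kp$ for all $p\ge2$, and that $\kappa_j=\mathbf E s_j^4-3$ satisfies $|\kappa_j|\ge1/K$.

This includes learning a parallelepiped, separating binary signals, and complete dictionary learning with Bernoulli–Gaussian coefficients of constant density. There is no assumption on the condition number of $A$.

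**Definition 1.2 ($\epsilon$-Corruption).** In the *one-round* model, also called strong contamination, the learner requests $n$ samples. An adversary inspects them and replaces at most $\epsilon n$ of them arbitrarily. In the *two-round* model this happens twice, with set sizes chosen by the learner. The second set is drawn after the first has been corrupted.

By coupling, the two-round model covers i.i.d. samples from any distribution within total variation distance $\epsilon/2$ of the true one, except with exponentially small probability.

**Problem 1.3 (Outlier-Robust ICA).** Given $K$, $\epsilon$ and $\epsilon$-corrupted samples, find $\widehat W$ such that $\|\widehat WA-J\|_F\le\Delta$ for some signed permutation matrix $J$.

Thus $\Delta^2$ bounds the mean squared error summed over all $d$ recovered sources.

To see the difficulty, take symmetric sources with kurtosis $\kappa<0$. Draw the outliers using the same $A$ and symmetric unit-variance sources of kurtosis $-(1-\epsilon)\kappa/\epsilon$. All moments of the mixture up to order five are then Gaussian. Sixth moments expose this attack, but the empirical sixth moments are bounded in every direction only when $n\gtrsim d^3$.

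> *Can robust ICA be solved in polynomial time with fewer than $d^3$ samples, whatever the signs of the kurtoses?*

### 1.1 Our Results and Contributions

**Theorem 1.4 (Main, Informal).** *For fixed $K$ and $\epsilon$ below a constant depending on $K$, Problem 1.3 can be solved in polynomial time with $\Delta=O(\sqrt\epsilon)$. It takes $\widetilde O(d^{8/3}+d^2/\epsilon)$ samples in the one-round model and $\widetilde O(d^2/\epsilon)$ samples in the two-round model.*

Every estimator needs $\Omega(d^2/\Delta^2)$ samples, even on clean data (Proposition C.1). So the two-round bound is nearly optimal for its accuracy. We do not prove that the exponent $8/3$ is optimal, and we make no optimality claim for the error $\sqrt\epsilon$. The running time is a polynomial of high degree.

The assumption that *all* sources are non-Gaussian matters. A single uniform source among Gaussian ones can be disguised so that statistical query algorithms need about $d^3$ samples (Appendix C). Our algorithms exploit the fact that disguising many sources at once is much more conspicuous.

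### 1.2 Our Approach and Techniques

After whitening, each sample gives a $d^2\times d^2$ matrix $X_i$, its fourth Hermite tensor. The mean $T$ of this matrix is close to rank $d$ and encodes $A$. A weighted average of the data is roughly $T+Y$, where $Y$ comes from the outliers. As in [1], $Y$ is almost positive semidefinite. Here, however, $T$ may have negative eigenvalues for $Y$ to cancel.

**Step 1: Robust Spectral Initialization.** With two rounds, we use the first-round points, outliers included, as test functions. One robust mean estimation on the second set approximates the vector $(\langle X_i,T\rangle)_i$. This lets us force $\langle Y,T\rangle\approx0$, after which Ky Fan minimization works again.

With one round this argument fails, because the outliers may be correlated with the sampling noise of all other points. We use instead that an almost positive semidefinite $Y$ is controlled by $\operatorname{tr}Y^3$, provided that a suitable Ky Fan norm is bounded. This trace is a cubic form in the weights of the outliers, with coefficients $\operatorname{tr}(X_iX_jX_k)$. We delete samples until a semidefinite program certifies that the form is small on every small set. Clean data pass this test once $n\ge d^{8/3}\operatorname{polylog}d$.

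**Step 2: Robust Fixed-Point Iteration.** Step 1 yields at least one new component. We refine all components found so far jointly, project them out, and repeat. The refinement has dimension-free Frobenius error, so errors do not accumulate. All iterations reuse the same samples.

### 1.3 Related and Prior Works

**ICA.** Without outliers, Auddy and Yuan [3] give a polynomial-time algorithm using about $d^2$ samples, and a nearly matching low-degree lower bound. Our rounding follows the random-contraction method of [16, 19]. Our local step is a joint version of FastICA [12].

**Robust ICA.** Lai, Rao and Vempala [15] obtain error depending on the dimension and the condition number. Kothari and Steurer [14] remove both dependences from the columnwise error. They certify an even moment of order above four, which needs at least $d^3$ samples. Jia, Kothari and Vempala [13] learn parallelepipeds to the optimal total variation error $O(\epsilon)$ with polynomially many samples. Their dependence on $\epsilon$ is better than ours. We know of no earlier polynomial-time algorithm that tolerates a constant fraction of outliers with $o(d^3)$ samples when the kurtoses are negative.

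**High-Dimensional Robust Statistics.** Our whitening is the filter of [8]. An entrywise analogue of our Ky Fan objective appears in [6]. Pairwise inner products between samples drive the robust mean tester of [4], which also separates oblivious from adaptive adversaries. Our deletion rule extends the vertex-deletion method of [2] from matrices to 3-tensors. The certificate uses the reindexing idea from tensor PCA [11].

Robust iterative methods often use fresh batches [7, 18], and [1] asks whether partitioning the data can be avoided. Lemma 3.3 avoids it in our setting. We use ideas from [1], but none of its lemmas.

### 1.4 Roadmap

Section 2 collects tools, and Section 3 reduces the main theorem to four lemmas. Section 4 treats the initialization and Section 5 the local iteration. Section 6 lists open problems. The appendices contain the remaining proofs and the lower bound.

## 2 Preliminary and Background

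**Notation.** Constants in $O(\cdot)$ and $\lesssim$ depend only on $K$. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_3$ for the operator, Frobenius, nuclear and Schatten-3 norms. Our Ky Fan norm is
$$\|Y\|_{[k]}=\Big(\sum_{i\le k}\sigma_i(Y)^2\Big)^{1/2}=\max\{\langle Y,M\rangle:\operatorname{rank}M\le k,\ \|M\|_F\le1\}.$$
The pairing $\langle\cdot,\cdot\rangle$ is bilinear, also on complex vectors. We identify 4-tensors on $\mathbb R^m$ with $m^2\times m^2$ matrices.

A random variable is $\widetilde O(t)$ if its $L^p$ norm is at most $t(p\log n)^{O(1)}$ for all $p\ge2$. Such bounds are preserved by products, conditional expectations, and maxima over $n^{O(1)}$ indices. We count arithmetic operations and treat convex programs as solved exactly; inverse-polynomial accuracy suffices.

**Symmetric Sources.** Pair the samples of each set at random and replace each pair by $(x-x')/\sqrt2$. This preserves $A$ and at most doubles $K$ and $\epsilon$. From now on, each source is symmetric.

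**Hermite Tensors.** Call $U\in\mathbb R^{m\times d}$ *ideal* if $m$ of its columns form an orthonormal basis and the rest vanish. Call $B$ *admissible* if $\|B-U\|_F\le1/5$ for an ideal $U$. With $g\sim\mathcal N(0,I_m)$ independent of $s$, define
$$X(b)=\mathbf E_g(b+\mathrm ig)^{\otimes4},\qquad \zeta=Bs+\mathrm ig,\qquad T_B=\mathbf EX(Bs)=\mathbf E\zeta^{\otimes4}.$$
The tensor $X(b)$ is real, and $T_U=\sum_j\kappa_ju_j^{\otimes4}$. For symmetric $M$,
$$\langle M,X(b)M\rangle=(b^\top Mb-\operatorname{tr}M)^2+2\|M\|_F^2-4b^\top M^2b.\tag{1}$$

**Lemma 2.1 (Moments).** *Let $B$ be admissible.*

*(a) For $r\in\{1,2\}$ and $p\ge2$, $\|\langle\zeta^{\otimes r},M\rangle\|_{L^p}\lesssim p^3\|M\|_F$.*

*(b) Let $q$ be a polynomial of degree at most 4 in the real and imaginary parts of its argument. Then $\operatorname{Var}q(\zeta)\lesssim\operatorname{Var}q(g'+\mathrm ig)$, where $g'$ is an independent copy of $g$. In particular, $X(Bs)$ and $\zeta^{\otimes r}$, $r\le4$, have covariance of norm $O(1)$.*

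*(c) $\|T_B-T_U\|_F\lesssim\|B-U\|_F$. Hence $\|T_B\|\lesssim1$ and $\|T_B\|_F^2+\|T_B\|_*\lesssim m$.*

**Lemma 2.2 (Matrix Moments; [5, Theorem A.1] with symmetrization and dilation).** *Let $M_i$ be independent random $N\times N$ matrices. Let $p\ge2$, $r=p+\log(2N)$ and $\mu=\|\max_i\|M_i\|\|_{L^p}$.*

*(a) If all $M_i\succeq0$, the $L^p$ norm of $\|\sum M_i\|$ is at most $2\|\sum\mathbf EM_i\|+O(r\mu)$.*

*(b) The $L^p$ norm of $\|\sum(M_i-\mathbf EM_i)\|$ is $O(\sqrt{rv}+r\mu)$, where $v=\max(\|\sum\mathbf EM_iM_i^*\|,\|\sum\mathbf EM_i^*M_i\|)$.*

**Lemma 2.3 (Robust Mean Estimation).** *Let $\epsilon$ be sufficiently small.*

*(a) ([9, Theorem 1.4].) Draw $n\ge N\log(2N)/\epsilon$ points from a distribution on $\mathbb R^N$ with covariance of norm $O(1)$. With probability $1-e^{-\Omega(\epsilon n)}$, some $(1-\epsilon)n$ of them have covariance of norm $O(1)$ and mean within $O(\sqrt\epsilon)$ of the true mean.*

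*(b) Given $n$ points, of which an unknown $(1-\epsilon)n$ have covariance of norm $O(1)$, the mean of that subset can be found to error $O(\sqrt\epsilon)$ in deterministic polynomial time.*

Lemma 2.1 and the standard part (b) above are proved in Appendix B.

## 3 Overview

**Theorem 3.1 (Main).** *For every $K$ there are $\epsilon_0,C>0$ such that the following holds in the setting of Definition 1.1, for $0<\epsilon\le\epsilon_0$. A randomized algorithm running in time $\operatorname{poly}(d/\epsilon)$ solves Problem 1.3 with $\Delta=C\sqrt\epsilon$, with probability at least $0.9$. It uses at most*

1. *$(d^{8/3}+d^2/\epsilon)\log^C(d/\epsilon)$ samples in the one-round model;*
2. *$(d^2/\epsilon)\log^C(d/\epsilon)$ samples in the two-round model.*

Let $\epsilon_1=\epsilon_1(K)$ be a small constant, and assume $\epsilon\le\epsilon_1$ after symmetrization. Constants in error bounds will not depend on $\epsilon_1$. In the two-round model, the second set is larger than the first by a sufficiently large polylogarithmic factor. In the one-round model, "first set" and "second set" both mean the entire input.

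**Lemma 3.2 (Whitening).** *From the first set we can compute, with probability $0.99$, a matrix $W$ such that $B=WA$ is within Frobenius distance $O(\sqrt\epsilon)$ of an orthogonal matrix $U$.*

**Lemma 3.3 (Reusable Queries).** *Let $\epsilon\le\epsilon'\le\epsilon_1$ and $N\ge d^2$. Let $(\mathcal A_\theta)$ be a family of linear maps of norm at most 1 from 4-tensors on $\mathbb R^d$ to $\mathbb R^N$. Suppose it is indexed by a subset of $[-1,1]^N$, is $n^{O(1)}$-Lipschitz in $\theta$, and is fixed before a set of $n$ samples is drawn.*

*If $\epsilon'n/(N\log n)$ is sufficiently large, the following holds with probability $0.99$, simultaneously for all $\theta$ and all admissible $B\in\mathbb R^{d\times d}$. From any $\epsilon$-corruption of $(Bs_i)_{i\le n}$, we can compute $\mathcal A_\theta(T_B)$ to error $O(\sqrt{\epsilon'})$.*

**Lemma 3.4 (Robust Spectral Initialization).** *Outside an event of probability $0.02$, the following holds whenever whitening succeeds. Let $R\in\mathbb R^{m\times d}$ be any matrix with orthonormal rows such that $RB$ is within Frobenius distance $O(\sqrt\epsilon)$ of an ideal $U'$. Given $R$, we can compute in polynomial time a list of unit vectors. With probability $1-1/(100d)$ over the algorithm's coins, one of them is within $O(\epsilon_1^{1/12})$ of a nonzero column of $U'$, up to sign.*

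**Lemma 3.5 (Robust Fixed-Point Iteration).** *There is $c_0=c_0(K)>0$ such that, outside an event of probability $0.01$, the following holds whenever whitening succeeds. Suppose we are given any vectors $v_1^0,\dots,v_k^0$ within distance $c_0$ of distinct signed columns $u_1,\dots,u_k$ of $U$. Then we can compute in polynomial time a matrix $V$ with $\|V-[u_1\cdots u_k]\|_F\lesssim\sqrt\epsilon$.*

*Proof of Theorem 3.1.* Whiten the data. For $k=0,\dots,d$ we construct $V$ with $\|V-U_k\|_F\lesssim\sqrt\epsilon$, where $U_k$ consists of $k$ signed columns of $U$.

Given $V$ with $k<d$, put $m=d-k$. Let the rows of $R$ be an orthonormal basis of the orthogonal complement of its columns. Then $\|RU_k\|_F=\|R(U_k-V)\|_F\lesssim\sqrt\epsilon$. Let $M$ be $R$ times the remaining $m$ columns of $U$. Since $MM^\top=I-RU_k(RU_k)^\top$, the matrix $M$ is within $O(\epsilon)$ of an orthogonal matrix in Frobenius norm. So Lemma 3.4 applies. After multiplication by $R^\top$, its list contains a vector within $O(\epsilon_1^{1/12})$ of a new signed column of $U$.

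To recognize such a vector, apply Lemma 3.3 with $\epsilon'=\epsilon$ to the maps $T\mapsto T(v,v,\cdot,\cdot)$, for unit $v$. By Lemma 2.1(c), we obtain $\widehat N(v)$ within $O(\sqrt\epsilon)$ of
$$N(v)=\sum_j\kappa_j\langle v,u_j\rangle^2u_ju_j^\top .$$
Accept $v$ if $\|\widehat N(v)-\lambda vv^\top\|_F\le\eta:=\epsilon_1^{1/15}$ for some $|\lambda|\ge1/K$. The good vector is accepted.

Conversely, if $v$ is accepted, then $N(v)$ is within $2\eta$ of $\lambda vv^\top$. Its leading eigenvector is some $u_j$, and $v$ is within $O(\eta)\le c_0$ of $\pm u_j$ by the Davis–Kahan theorem. This column is new because $V^\top v=0$. Append $v$ to $V$ and apply Lemma 3.5, whose error bound does not depend on earlier iterations.

Finally output $\widehat W=V^\top W$. Then $\widehat WA=V^\top B$ is within $O(\sqrt\epsilon)$ of a signed permutation matrix. The failure probabilities sum to less than $0.1$. ∎

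## 4 Robust Spectral Initialization

We prove Lemma 3.4. In this section, $B$ and $U$ stand for $RB$ and $U'$. Thus $\|T_B-T_U\|_F\lesssim\sqrt{\epsilon_1}$.

Let $n$ be the size of the first set. Replace each whitened point of norm above $n^2$ by zero; on the event of Lemma 4.2 below, this affects only outliers. Let $b_i\in\mathbb R^m$ be the projections of the resulting points by $R$. Put
$$X_i=X(b_i),\qquad Z_i=\operatorname{vec}(b_ib_i^\top-I),\qquad Y_{S,w}=\frac1n\sum_{i\in S}w_iX_i,\qquad Y_w=Y_{[n],w}.$$
Our goal is to find $w\in[0,1]^n$ with
$$\|Y_w-T_U\|_{[m]}^2\lesssim\epsilon_1^{1/3}m.\tag{2}$$

### 4.1 The Triangle Certificate and Regular Sets

Define the *triangle tensor* by $\Theta_{ijk}=\operatorname{tr}(X_iX_jX_k)$ for distinct $i,j,k$, and zero otherwise. Write $\Theta_S$ for its restriction to $S^3$.

Let $\mathcal P$ be the set of real positive semidefinite $n^2\times n^2$ matrices $P$ of trace at most 1 that satisfy $P_{(j,k),(j',k')}=P_{(j,k'),(j',k)}$. For a real or complex 3-tensor $\Phi$ with slices $\Phi_i=(\Phi_{ijk})_{j,k}$, set
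$$\|\Phi\|_P^2=\sum_i\operatorname{vec}(\Phi_i)^*P\operatorname{vec}(\Phi_i),\qquad\Lambda(\Phi)=\max_{P\in\mathcal P}\|\Phi\|_P .$$
The seminorm $\Lambda$ is computable by semidefinite programming.

Zeroing the rows and columns of $P$ outside a product set $S\times S'$ preserves $\mathcal P$. So restricting the indices of $\Phi$ cannot increase $\Lambda$. Taking $P$ proportional to $(a\otimes a)(a\otimes a)^\top$ and applying Cauchy–Schwarz gives, for real $a$,
$$\Big|\sum_{i,j,k}\Phi_{ijk}a_ia_ja_k\Big|\le\Lambda(\Phi)\|a\|^3.\tag{3}$$

In the two-round model let $k=2m$. In the one-round model let $\rho=(\sqrt{\epsilon_1}/m)^{1/3}$ and $k=\lceil m/\rho^2\rceil$. Let $L=L(K)$ be a large constant.

**Definition 4.1.** A set $G\subseteq[n]$ is *regular* if $|G|\ge(1-2\epsilon_1)n$ and the following hold.

- **(R1)** $\sum_GZ_iZ_i^\top\preceq LnI$.
- **(R2)** $\|Y_{G,w}-T_B\|_{[k]}\le L\sqrt{\epsilon_1m}$ for all $w\in[0,1]^n$ with $\sum_Gw_i\ge(1-60\epsilon_1)n$.
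- **(R3)** Two rounds only: $\sum_G\operatorname{vec}(X_i)\operatorname{vec}(X_i)^\top\preceq Lnm^2I$ and $\sum_G\langle X_i,T_B\rangle^2\le Lnm^2$.
- **(R4)** One round only: $\sum_GX_i^2\preceq\rho^2n^2I$ and $\Lambda(\Theta_G)\le Ln^{3/2}m$.

**Lemma 4.2.** *With probability $0.99$, all clean source values are at most $n$ in magnitude, and a regular set exists for every $m\le d$, every admissible $B$, and every corruption.*

The proof is in Appendix A. Fix a regular $G$ and let $\bar G=[n]\setminus G$.

**Lemma 4.3 (Outliers Are Almost Positive).** *If $w\in[0,1]^n$ and $\sum w_iZ_iZ_i^\top\preceq LnI$, then $Y_{\bar G,w}\succeq-O(\sqrt{\epsilon_1})I$.*

*Proof.* Cauchy–Schwarz gives $\|\frac1n\sum_{\bar G}w_iZ_i\|\le\sqrt{2\epsilon_1L}$. Hence $\|\frac1n\sum_{\bar G}w_ib_ib_i^\top\|\lesssim\sqrt{\epsilon_1}$. Now use (1), noting that $X(b)$ annihilates antisymmetric matrices. ∎

### 4.2 Two Rounds

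**Algorithm 1 (Two-Round Reweighting).**

1. Find $w^0\in[0,1]^n$ with $\sum w_i^0\ge(1-2\epsilon_1)n$, $\sum w^0_iZ_iZ_i^\top\preceq LnI$, and $\sum w_i^0\operatorname{vec}(X_i)\operatorname{vec}(X_i)^\top\preceq Lnm^2I$.
2. From the second set, compute an estimate $\hat t$ of $t=\big(\sqrt{w_i^0}\,\langle X_i,T_B\rangle\big)_{i\le n}$.
3. Over $\omega\in[0,1]^n$, with $w_i=w_i^0\omega_i$, minimize $\|Y_w\|_{[2m]}$ subject to $\sum w_i\ge(1-4\epsilon_1)n$ and $\sum\omega_i\hat t_i^2\le L'nm^2$. Here $L'=L'(K)$ is large.

**Lemma 4.4.** *Outside an event of probability $0.01$ that does not depend on $R$, Algorithm 1 achieves (2).*

*Proof.* Step 1 is feasible with $w^0=\mathbf 1_G$. For Step 2, consider the map
$$T\mapsto\frac{1}{m\sqrt{Ln}}\Big(\sqrt{w_i^0}\,\langle X_i,R^{\otimes4}T\rangle\Big)_{i\le n}.$$
Its norm is at most 1 by Step 1. These maps form an $n^{O(1)}$-Lipschitz family with the $d^2+n$ parameters $R$ (padded with zero rows) and $(\sqrt{w_i^0})_i$. The family is determined by the first set, so it is fixed before the second is drawn. This is our only use of the two-round assumption. Lemma 3.3 with $\epsilon'=\epsilon_1$ gives $\|\hat t-t\|\lesssim m\sqrt n$.

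By (R3), $\omega=\mathbf 1_G$ is feasible in Step 3. By (R2), the minimizer therefore satisfies
$$\|Y_w\|_{[2m]}\le\|T_U\|_F+O(\sqrt{\epsilon_1m}).\tag{4}$$
Let $Y=Y_{\bar G,w}$. Since $\sum\omega_it_i^2\lesssim nm^2$,
$$|\langle Y,T_B\rangle|\le\frac1n\sum_{\bar G}\omega_i|t_i|\lesssim\sqrt{\epsilon_1}\,m.$$
The last constraint in Step 1 gives $\|Y\|_F\lesssim\sqrt{\epsilon_1}m$. So also $|\langle Y,T_U\rangle|\lesssim\sqrt{\epsilon_1}m$.

By Lemma 4.3, $E=Y+\delta I\succeq0$ for some $\delta\lesssim\sqrt{\epsilon_1}$. We have $|\langle E,T_U\rangle|\lesssim\sqrt{\epsilon_1}m$, and (R2) gives
$$\|Y_w-T_U-E\|_{[2m]}\lesssim\sqrt{\epsilon_1m}.\tag{5}$$
Let $\Pi$ project onto the span of the range of $T_U$ and the top $m$ eigenvectors of $E$. Its rank is at most $2m$, so
$$\|T_U+E\|_{[2m]}^2\ge\|T_U+\Pi E\Pi\|_F^2\ge\|T_U\|_F^2+2\langle T_U,E\rangle+\|E\|_{[m]}^2 .$$
With (4) and (5), this gives $\|E\|_{[m]}^2\lesssim\sqrt{\epsilon_1}m$. Then (5) implies (2). ∎

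### 4.3 One Round

**Algorithm 2 (One-Round Reweighting).**

1. Start with $S=[n]$. While $\Lambda(\Theta_S)>10Ln^{3/2}m$:
   - Take a maximizing $P$ supported on pairs from $S$.
   - Let $p_1(i)$ be the fraction of $\|\Theta_S\|_P^2$ contributed by slice $i$. Let $p_2,p_3$ be the two marginals of the diagonal of $P$.
   - Delete from $S$ a random index drawn from $(p_1+p_2+p_3)/3$.
2. Over $w\in[0,1]^n$ supported on $S$, minimize $\|Y_w\|_{[k]}$ subject to
$$\sum w_i\ge(1-52\epsilon_1)n,\qquad\sum w_iZ_iZ_i^\top\preceq LnI,\qquad\sum w_iX_i^2\preceq\rho^2n^2I.$$

**Lemma 4.5.** *With probability $1-e^{-\Omega(\epsilon_1n)}$, Step 1 deletes at most $50\epsilon_1n$ indices.*

*Proof.* Write $\Lambda=\Lambda(\Theta_S)$. Split $\Theta_S$ into four tensors, supported on
$$G\times G\times G,\qquad\bar G\times S\times S,\qquad G\times\bar G\times S,\qquad G\times G\times\bar G.$$
The first has $P$-seminorm at most $\Lambda/10$, by (R4). The second has seminorm $\Lambda\sqrt{p_1(\bar G)}$.

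The third sees only the restriction of $P$ to $\bar G\times S$, which lies in $p_2(\bar G)\,\mathcal P$. Its seminorm is thus at most $\Lambda\sqrt{p_2(\bar G)}$. Likewise, the fourth has seminorm at most $\Lambda\sqrt{p_3(\bar G)}$.

The triangle inequality gives $\sum_{a=1}^3\sqrt{p_a(\bar G)}\ge0.9$. So each deletion hits $\bar G$ with conditional probability at least $0.09$. Since $|\bar G|\le2\epsilon_1n$, a Chernoff bound finishes the proof. ∎

**Lemma 4.6.** *On the event of Lemma 4.5, Algorithm 2 achieves (2).*

*Proof.* The weights $\mathbf 1_{G\cap S}$ are feasible and have objective $O(\sqrt m)$. Let $w$ be the minimizer and $Y=Y_{\bar G,w}$. By (R2), $\|Y\|_{[k]}^2\lesssim m$. Put $a=\sqrt{\epsilon_1}\,m=m^2\rho^3$.

*Negative eigenvalues.* By Lemma 4.3, each negative eigenvalue of $Y$ has magnitude $O(\sqrt{\epsilon_1})$. Every singular value after the $k$-th is at most $\|Y\|_{[k]}/\sqrt k\lesssim\rho$. Hence
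$$\sum_{\lambda_i(Y)<0}|\lambda_i(Y)|^3\lesssim\sqrt{\epsilon_1}\,\|Y\|_{[k]}^2+m^2\rho^3\lesssim a,$$
and so $\|Y\|_3^3\le\operatorname{tr}Y^3+O(a)$.

*The trace.* For $i\in\bar G$ let $Y_i=w_iX_i/n$, and let $Q=\sum_{\bar G}Y_i^2\preceq\rho^2I$. Then
$$\operatorname{tr}Y^3=\frac1{n^3}\sum_{i,j,l\in\bar G}w_iw_jw_l\,\Theta_{ijl}+3\operatorname{tr}(QY)-2\sum_{\bar G}\operatorname{tr}Y_i^3 .$$
By (3) and the stopping rule, the first term is $O(\epsilon_1^{3/2}m)$. By Hölder's inequality, $|\operatorname{tr}(QY)|\le a^{2/3}\|Y\|_3$. Since $\|Y_i\|\le\rho$, the last sum has magnitude at most $\rho\operatorname{tr}Q\le a$.

Thus $\|Y\|_3^3\lesssim a+a^{2/3}\|Y\|_3$, which forces $\|Y\|_3^3\lesssim a$. Finally,
$$\|Y\|_{[m]}^2\le m^{1/3}\|Y\|_3^2\lesssim\epsilon_1^{1/3}m,$$
and (R2) gives (2). ∎

### 4.4 Rounding

**Lemma 4.7.** *Suppose $\|Y_w-T_U\|_{[m]}^2\le\gamma m$, with $\gamma$ small. A polynomial-time trial returns, with probability at least $\frac12(8m)^{-10}$, a unit vector within $O(\gamma^{1/4})$ of a signed nonzero column of $U$.*

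*Proof.* Work in the space of symmetric $m\times m$ matrices. Let $\Pi$ project onto the $m$ eigenvectors of $Y_w$ whose eigenvalues are largest in magnitude. Let $\Pi_0$ project onto the span of the $u_ju_j^\top$. Weyl's inequality gives $\sigma_{m+i}(Y_w)\le\sigma_i(Y_w-T_U)$, so
$$\|(I-\Pi)T_U\|_F\le\|(I-\Pi)Y_w\Pi_0\|_F+\|(Y_w-T_U)\Pi_0\|_F\le2\sqrt{\gamma m}.$$
As $|\kappa_j|\ge1/K$ and the two projectors have equal rank, $\|\Pi-\Pi_0\|_F^2\lesssim\gamma m$.

Let $\Gamma$ be a standard Gaussian element of this space, and put $H=\Pi\Gamma$ and $H_0=\Pi_0\Gamma$. Let $Q$ project onto the eigenvectors of $\mathbf EH^2$ with eigenvalue at most 2. The trial returns the top eigenvector of $QHQ$.

We have $\mathbf EH_0^2=I$, and $D=\mathbf E(H-H_0)^2$ has trace $O(\gamma m)$. Every unit $z\in\ker Q$ has $z^\top Dz\ge(\sqrt2-1)^2$, so $\dim\ker Q\lesssim\gamma m$. By averaging, some nonzero column $u$ of $U$ satisfies
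$$\|u-Qu\|^2+u^\top Du+\|(I-\Pi)uu^\top\|_F^2\lesssim\gamma.$$
Let $F$ be $\Pi(uu^\top)$ scaled to unit Frobenius norm. Write $H=\tau F+H'$, where $\tau\sim\mathcal N(0,1)$ is independent of $H'$. Then $\mathbf E(QH'Q)^2\preceq2I$. Since $Q$ commutes with $\mathbf EH^2$,
$$\mathbf E\|QH'Qu\|^2\le u^\top(\mathbf EH^2)u-\|FQu\|^2\lesssim\sqrt\gamma .$$
The matrix Gaussian tail bound gives $\Pr[\|QH'Q\|\ge t]\le2me^{-t^2/4}$. So with probability at least $1/2$, both $\|QH'Q\|\le t_0:=2\sqrt{\log(8m)}$ and $\|QH'Qu\|\lesssim\gamma^{1/4}$.

Independently, $\tau\ge2t_0$ with probability at least $(8m)^{-10}$. In that case $QHQ/\tau$ is within $O(\gamma^{1/4})$ in operator norm of $uu^\top+M$, where $M$ is symmetric, $Mu=0$ and $\|M\|\le1/2$. The Davis–Kahan theorem completes the proof. ∎

Lemma 3.4 follows from Lemmas 4.2 and 4.4–4.6 by running polynomially many trials with $\gamma=O(\epsilon_1^{1/3})$.

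## 5 Robust Fixed-Point Iteration

*Proof of Lemma 3.3.* Fix $(\theta,B)$. By Lemma 2.1(b), the vectors $\mathcal A_\theta X(Bs_i)$ have mean $\mathcal A_\theta T_B$ and covariance of norm $O(1)$. The subset in Lemma 2.3(a), with parameter $\epsilon'$, exists except with probability $e^{-\Omega(\epsilon'n)}$.

Take a union bound over a sufficiently fine inverse-polynomial net of pairs $(\theta,B)$, which has size $n^{O(N)}$. With high probability all source values are at most $n$ in magnitude. The vectors are then $n^{O(1)}$-Lipschitz in $(\theta,B)$, so the subset for a net point also works for its neighbors.

Removing the at most $\epsilon n$ corrupted indices keeps the covariance bounded and moves the mean by $O(\sqrt{\epsilon'})$. Apply Lemma 2.3(b). ∎

**Algorithm 3 (Joint Refinement).** Let $\mathcal C=\{V:\|V\|\le1,\ \|v_j-v_j^0\|\le c_0\text{ for all }j\}$. Start at any $V\in\mathcal C$, and repeat $O(\log(d/\epsilon))$ times:

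1. Estimate the matrix with columns $T_B(v_j,v_j,v_j,\cdot)$, using Lemma 3.3 with $\epsilon'=\epsilon$.
2. Normalize each column, choosing its sign to correlate positively with $v_j^0$.
3. Project the result onto $\mathcal C$ in Frobenius norm.

*Proof of Lemma 3.5.* The convex set $\mathcal C$ contains $U_k=[u_1\cdots u_k]$. If $\|V\|\le1$, the matrix with columns $v_j^{\otimes3}$ is a submatrix of $V^{\otimes3}$. So the query in Step 1 has norm at most 1. All these queries lie in one family with $d^2$ parameters.

By Lemmas 3.3 and 2.1(c), the $j$-th estimated column is
$$\kappa_j\langle v_j,u_j\rangle^3u_j+r_j+e_j,\qquad r_j=\sum_{i\ne j}\kappa_i\langle v_j,u_i\rangle^3u_i,\qquad\sum_j\|e_j\|^2\lesssim\epsilon.$$
Here $\|r_j\|\lesssim\|v_j-u_j\|^3\lesssim c_0^2\|v_j-u_j\|$, and the leading coefficient has magnitude at least $1/(2K)$. So Step 2 gives a vector within $O(\|r_j\|+\|e_j\|)$ of $u_j$.

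Projection onto $\mathcal C$ does not increase the distance to $U_k$. The next iterate $V^+$ therefore satisfies
$$\|V^+-U_k\|_F\le O(c_0^2)\|V-U_k\|_F+O(\sqrt\epsilon).$$
Choose $c_0$ so that the contraction factor is at most $1/2$. ∎

## 6 Conclusions and Future Directions

The one-sidedness of outliers, used in [1] to protect a positive spike, remains useful when the signal is negative and can be cancelled. Combined with a second round of data, it gives nearly optimal sample complexity for ICA. Combined with a triangle certificate, it gives subcubic sample complexity under strong contamination.

Is $d^{8/3}$ necessary for efficient algorithms in the one-round model? The exponent arises twice in our proof, once from the bulk eigenvalues in Lemma 4.6 and once from the certificate in Lemma A.1. This is suggestive, but it is not a lower bound. A lower bound would show that splitting a strongly contaminated sample cannot replace fresh data for ICA. It also remains open to obtain the optimal dependence on $\epsilon$, or a practical running time, at these sample sizes.

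## A Omitted Proofs in Section 4

Write $\alpha(y)=y\otimes y$. By Lemma 2.1(a) and Minkowski's inequality, $\|\zeta\|^2=\widetilde O(m)$ and $\|F\alpha(\zeta)\|=\widetilde O(\|F\|_F)$ for any fixed matrix $F$. With Cauchy–Schwarz, the same lemma gives
$$\big\|\mathbf E\,|\langle\zeta,z\rangle|^4\alpha(\zeta)\alpha(\zeta)^*\big\|\lesssim\|z\|^4,\qquad\big\|\mathbf E\,\|\zeta\|^4\alpha(\zeta)\alpha(\zeta)^*\big\|\lesssim m^2.\tag{6}$$

### A.1 The Certificate on Clean Data

**Lemma A.1.** *Fix an admissible $B$ and take $n\ge m^2$ clean samples. Then*
$$\mathbf E\Lambda(\Theta)^2\le O(n^3m^2)+\widetilde O(n^{3/2}m^6+n^{5/2}m^3).$$
*In particular, $\mathbf E\Lambda(\Theta)^2\lesssim n^3m^2$ if $n\ge m^{8/3}\log^Cn$ for a large $C$.*

*Proof.* **Reduction.** Color the indices independently and uniformly with three colors. Then $\Theta$ is 27 times the expectation of its restriction to triples colored $(1,2,3)$. Also $X_i=\mathbf E_g\,\alpha(\zeta_i)\alpha(\zeta_i)^\top$.

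By convexity and monotonicity of $\Lambda$, it suffices to bound $\mathbf E\Lambda(\Phi)^2$ for
$$\Phi_{ijk}=\langle x_i,y_j\rangle^2\langle y_j,z_k\rangle^2\langle z_k,x_i\rangle^2,$$
where the $x_i,y_j,z_k$ are $3n$ independent copies of $\zeta$. Given the $y$'s and $z$'s, the slices $\Phi_i$ are i.i.d. copies of a matrix $\Phi_x$.

Under the index swap that defines $\mathcal P$, the matrix $\operatorname{vec}(M)\operatorname{vec}(M)^*$ becomes $M\otimes M^*$, up to a permutation of columns. Split $\sum_i\operatorname{vec}(\Phi_i)\operatorname{vec}(\Phi_i)^*$ into its conditional covariance part, mean part and fluctuation. Applying the swap to the last two parts gives
$$\Lambda(\Phi)^2\le n\|\operatorname{Cov}_x\operatorname{vec}\Phi_x\|+n\|\mathbf E_x\Phi_x\|^2+\Big\|\sum_i\big(\Phi_i\otimes\Phi_i^*-\mathbf E_x\,\Phi_x\otimes\Phi_x^*\big)\Big\|.\tag{7}$$

Let $\Gamma_r$ be the larger of the norms of the Gram matrices of $(y_j^{\otimes r})_j$ and $(z_k^{\otimes r})_k$. The means of $\zeta^{\otimes2},\zeta^{\otimes3},\zeta^{\otimes4}$ have squared norms $O(1)$, $0$ and $O(m)$. So Lemmas 2.1(b) and 2.2(a) give
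$$\Gamma_2=\widetilde O(n),\qquad\Gamma_3=\widetilde O(n+m^3),\qquad\Gamma_4=\widetilde O(nm+m^4).$$
Every inner product of two independent copies of $\zeta$, with or without conjugation, is $\widetilde O(\sqrt m)$.

**The covariance.** We have $(\Phi_x)_{jk}=\langle x^{\otimes4},\psi_{jk}\rangle$, where $\psi_{jk}=\langle y_j,z_k\rangle^2\alpha(y_j)\otimes\alpha(z_k)$. By Lemma 2.1(b), the covariance has norm $O(\|\sum_{j,k}\psi_{jk}\psi_{jk}^*\|)$.

Condition on the $z$'s and sum over $j$. Each summand has norm $\widetilde O(m^4n)$. By (6), its conditional mean is at most
$$O(1)\,I\otimes\sum_k\|z_k\|^4\alpha(z_k)\alpha(z_k)^*$$
in the semidefinite order. By (6) and Lemma 2.2(a), the last sum has expected norm $O(nm^2)+\widetilde O(m^4)$. A second use of Lemma 2.2(a) bounds the expectation of the first term in (7) by $O(n^3m^2)+\widetilde O(n^2m^4)$.

**The mean.** Write $T_B=F^\top F$ with a complex $F$ satisfying $\|F\|\lesssim1$ and $\|F\|_F^2=\|T_B\|_*\lesssim m$. Then
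$$(\mathbf E_x\Phi_x)_{jk}=\langle\phi(y_j),\phi(z_k)\rangle,\qquad\phi(y)=\alpha(y)\otimes F\alpha(y).$$
Here $\|\mathbf E\phi\phi^*\|\lesssim m$ and $\|\phi\|^2=\widetilde O(m^3)$. So the two independent Gram matrices each have expected norm $O(nm)+\widetilde O(m^3)$. The second term in (7) has expectation $O(n^3m^2)+\widetilde O(nm^6)$.

**The fluctuation.** Let $\mathcal Y,\mathcal Z$ have rows $\alpha(y_j)^\top,\alpha(z_k)^\top$. Let $D_y=\operatorname{diag}(\langle x,y_j\rangle^2)$ and define $D_z$ likewise. Then
$$\Phi_x=(D_y\mathcal Y)(D_z\mathcal Z)^\top,\qquad\|\Phi_x\|=\widetilde O(nm^2).$$
There is $\beta=\widetilde O(nm^2)$, depending only on the $y$'s and $z$'s, which bounds both $\|D_y\mathcal Y\|^2$ and $\|D_z\mathcal Z\|^2$ except with conditional probability $n^{-100}$. Outside this exceptional event,
$$\Phi_x\Phi_x^*\otimes\Phi_x^*\Phi_x\preceq\beta^2\,\big(D_y\mathcal Y\otimes\overline{D_z\mathcal Z}\big)\big(D_y\mathcal Y\otimes\overline{D_z\mathcal Z}\big)^*.$$
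By Cauchy–Schwarz, the exceptional event contributes $\widetilde O(1)$ to the conditional mean of the left side. Hence
$$\|\mathbf E_x\,\Phi_x\Phi_x^*\otimes\Phi_x^*\Phi_x\|\le\beta^2\sup_{\|V\|_F=1}\mathbf E_x\|q_V(x)\|^2+\widetilde O(1),\tag{8}$$
where
$$q_V(x)=\sum_{j,k}V_{jk}\langle x,y_j\rangle^2\,\overline{\langle x,z_k\rangle^2}\;\alpha(y_j)\otimes\alpha(\bar z_k).$$

For the variance of $q_V$, Lemma 2.1(b) lets us replace $x$ by a circular complex Gaussian. For that Gaussian, and $M$ symmetric within each index pair, Wick's formula gives
$$\operatorname{Var}\sum M_{ab,ce}\,x_ax_b\bar x_c\bar x_e\lesssim\|M\|_F^2+\sum_{a,c}\Big|\sum_bM_{ab,cb}\Big|^2.$$
Summing over the coordinates of $q_V$, the total variance is at most a constant times
$$\Big\|\sum V_{jk}\,y_j^{\otimes4}\otimes\bar z_k^{\otimes4}\Big\|^2+\Big\|\sum V_{jk}\langle y_j,\bar z_k\rangle\,y_j^{\otimes3}\otimes\bar z_k^{\otimes3}\Big\|^2\le\Gamma_4^2+\widetilde O(m)\Gamma_3^2 .$$

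For the mean of $q_V$, let $\Sigma_2=\mathbf E\alpha(\zeta)\alpha(\zeta)^*$. It has norm $O(1)$, so $\|\Sigma_2\|_F\lesssim m$. Thus
$$\mathbf E_x\langle x,y_j\rangle^2\overline{\langle x,z_k\rangle^2}=\alpha(y_j)^\top\Sigma_2\,\alpha(\bar z_k)=\widetilde O(m),$$
and $\|\mathbf E_xq_V\|^2\le\widetilde O(m^2)\Gamma_2^2$.

The supremum in (8) is therefore $\widetilde O(m^8+n^2m^2)$. The other variance matrix in Lemma 2.2(b) has the same norm, by exchanging tensor factors. That lemma bounds the third term in (7) by
$$\widetilde O\big(\sqrt n\cdot nm^2(m^4+nm)+n^2m^4\big).$$
Add the three bounds and use $n\ge m^2$. ∎

### A.2 Proof of Lemma 4.2

**A fixed $B$.** We claim that, with probability at least $1/2$, the whole clean sample satisfies the applicable conditions (R1)–(R4) with their upper bounds halved. By Markov's inequality it suffices to bound expectations.

For (R1), use $\|\mathbf EZZ^\top\|\lesssim1$, $\|Z\|^2=\widetilde O(m^2)$ and Lemma 2.2(a).

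For (R3), the second moment matrix of $\operatorname{vec}X$ has norm $O(m)$, and $\|X\|_F^2=\widetilde O(m^4)$. This gives $O(nm)+\widetilde O(m^4)\lesssim nm^2$. Also $\mathbf E\langle X,T_B\rangle^2\lesssim m^2$.

For (R4), operator convexity gives $X^2\preceq\mathbf E_g\|\zeta\|^4\alpha(\zeta)\alpha(\zeta)^*$. So $\|\mathbf EX^2\|\lesssim m^2$ by (6), and $\|\sum X_i^2\|=\widetilde O(nm^2)$. At our sample size this is far below $\rho^2n^2$. The bound on $\Lambda$ is Lemma A.1.

For (R2), let $\xi_i(M)=\langle X_i-T_B,M\rangle$, where $M$ has rank at most $k$ and $\|M\|_F\le1$. Then $\mathbf E\xi_i^2\lesssim1$. For the weights in (R2) and any $t>0$,
$$\langle Y_w-T_B,M\rangle\le\frac1n\sum\xi_i(M)+60\epsilon_1(t+\|T_B\|_F)+\frac1n\sum(|\xi_i(M)|-t)_+ .$$
Take $t=\epsilon_1^{-1/2}$, so that $\mathbf E(|\xi_i|-t)_+\lesssim\sqrt{\epsilon_1}$. By symmetrization and contraction, the expected uniform deviation of each of the two averages is at most a constant times
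$$\mathbf E\Big\|\frac1n\sum\sigma_i(X_i-T_B)\Big\|_{[k]}\le\sqrt k\cdot\widetilde O(m/\sqrt n)\le\sqrt{\epsilon_1m}.$$
Here the $\sigma_i$ are random signs, and the first inequality uses Lemma 2.2(b). The second holds because $n\ge(km/\epsilon_1)\operatorname{polylog}n$ in both models. This proves the claim.

**All $B$ at once.** Apply the bounded differences inequality [17] to the Hamming distance from the event in the claim. Except with probability $2e^{-\epsilon_1^2n/2}$, the clean sample agrees in $(1-\epsilon_1)n$ positions with a sample in that event. Conditions (R1)–(R4) pass to subsets, so they hold on those positions.

Take a union bound over $m$ and over a sufficiently fine inverse-polynomial net of admissible $B$. The net has size $n^{O(d^2)}$, and $\epsilon_1^2n\gg d^2\log n$.

With high probability all source values are at most $n$ in magnitude. Every quantity in (R1)–(R4) is then $n^{O(1)}$-Lipschitz in $B$; for $\Lambda$, use $\Lambda(\Phi)\le\|\Phi\|_F$. The factor-two slack extends the conditions to all admissible $B$. Finally, remove the at most $\epsilon_1n$ corrupted positions. ∎

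## B Omitted Proofs in Sections 2 and 3

*Proof of Lemma 2.1.* Put $D=BB^\top-I=\mathbf E\zeta\zeta^\top$, so that $\|D\|_F\le1/2$.

(a) For independent standardized variables, Whittle's inequalities [20] state that
$$\|\langle s,v\rangle\|_{L^p}\lesssim\sqrt p\max_j\|s_j\|_{L^p}\|v\|,\qquad\|s^\top Ms-\operatorname{tr}M\|_{L^p}\lesssim p\max_j\|s_j\|_{L^{2p}}^2\|M\|_F .$$
Apply them to the vector $(s,g)$, and use $|\langle D,M\rangle|\le\|M\|_F$.

(b) Expand $q(\zeta)$ in products of normalized Hermite polynomials of the coordinates of $(s,g)$. Group the terms by the set of coordinates involved, and center each group. By symmetry and unit variance, Hermite polynomials of degrees 1, 2 and 3 have mean zero in each source. Degree 4 occurs only in single-coordinate groups. So distinct groups are uncorrelated.

Each group has at most six terms, and each Hermite product has bounded second moment. Hence the variance is at most a constant times the variance with $s$ Gaussian.

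It remains to replace $\mathcal N(0,I+D)$ by $\mathcal N(0,I)$. Their density ratio has second moment $\det(I-D^2)^{-1/2}\le2$. Apply Cauchy–Schwarz and Gaussian hypercontractivity to the centered polynomial.

(c) Let $\beta_j$ be the columns of $B$. Then $T_B$ equals $\sum_j\kappa_j\beta_j^{\otimes4}$ plus three index permutations of $D\otimes D$. Each of those has norm $\|D\|_F^2\lesssim\|B-U\|_F$.

Telescope $\sum_j\kappa_j(\beta_j^{\otimes4}-u_j^{\otimes4})$ into four sums. Each reshapes to $(B-U)\operatorname{diag}(\kappa)F^\top$, where $F$ is a submatrix of a Kronecker product of three matrices of norm at most 2. ∎

**The filter.** Let $|G|\ge(1-\epsilon)n$ with $\epsilon\le1/30$, and let the points $(y_i)_{i\in G}$ have covariance at most $\sigma^2I$. Call $w\in[0,1]^n$ *safe* if $\sum_G(1-w_i)\le\sum_{\bar G}(1-w_i)$. For safe $w$, let $\mu_w$ be the weighted mean. Let $\nu$ be the top eigenvalue of the weighted covariance, with unit eigenvector $v$.

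Both the weighted distribution and the uniform distribution on $G$ dominate the measure $w\mathbf 1_G/n$, whose mass is at least $1-2\epsilon$. By Cauchy–Schwarz,
$$\|\mu_w-\mu_G\|\le2\sqrt\epsilon\,(\sigma+\sqrt\nu).\tag{9}$$
If $\nu>100\sigma^2$, set $\tau_i=\langle v,y_i-\mu_w\rangle^2$. By (9),
$$\sum_Gw_i\tau_i\le n\nu/4\le\tfrac12\sum_iw_i\tau_i.$$
So the update $w_i\leftarrow w_i(1-\tau_i/\max_{w_j>0}\tau_j)$ keeps $w$ safe and shrinks its support. Starting from $w=\mathbf 1$, we reach $\nu\le100\sigma^2$ within $n$ steps. Now (9) proves Lemma 2.3(b).

*Proof of Lemma 3.2.* Let $Z_i=\operatorname{vec}(s_is_i^\top-I)$ for the clean sample. By Lemma 2.2(a) and Markov's inequality, with probability $0.99$,
$$\Big\|\frac1n\sum Z_iZ_i^\top\Big\|\lesssim1,\qquad\Big\|\frac1n\sum Z_i\Big\|\lesssim\sqrt\epsilon .$$
Let $G$ be the uncorrupted indices. Cauchy–Schwarz gives $\|\frac1n\sum_Gw_iZ_i\|\lesssim\sqrt\epsilon$ for every safe $w$. So the weighted second moment $\Sigma_w$ of the observed data satisfies $\Sigma_w\succeq AA^\top/2$.

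Set $W=\Sigma_w^{-1/2}$ and $B=WA$. Then $\|B\|^2\le2$, so the points $y_i=(Wx_i)^{\otimes2}$ have covariance $O(1)$ on $G$. Run the filter on these points, recomputing $W$ after each update. Safety is preserved throughout.

At termination $\mu_w=I$, and $\mu_G$ is within $O(\sqrt\epsilon)$ of $BB^\top$. By (9), $\|BB^\top-I\|_F\lesssim\sqrt\epsilon$. Take $U$ to be the orthogonal polar factor of $B$. ∎

## C A Lower Bound and a Counter-example

The following standard argument is a constant-probability counterpart of the minimax bound in [3, Theorem 2.1].

**Proposition C.1.** *Let $d\ge4$, $\Delta\le1/40$, and let the sources be standardized logistic variables. Even without corruption, solving Problem 1.3 with probability $0.9$ requires $\Omega(d^2/\Delta^2)$ samples.*

*Proof.* These sources satisfy Definition 1.1 with an absolute $K$, and have density $e^{-f}$ with $f''$ bounded.

The Frobenius ball of radius $10\Delta$ in the skew-symmetric matrices contains $2^{d(d-1)/2}$ points at mutual distance at least $5\Delta$. Their exponentials are orthogonal, lie within $1/4$ of $I$, and have mutual distances between $2.5\Delta$ and $20\Delta$. Distinct signed permutation matrices are at distance at least 2. So a solution to Problem 1.3 identifies which exponential is $A$.

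For two of them, $A$ and $A'$, put $M=A'^\top A$. Since $\mathbf Ef'(s_j)s_l=\mathbf 1_{j=l}$, their one-sample Kullback–Leibler divergence is
$$\mathbf E\sum_j\big[f((Ms)_j)-f(s_j)\big]\le\operatorname{tr}(M-I)+O(\|M-I\|_F^2)\le O(\Delta^2).$$
Fano's inequality completes the proof. ∎

**One source can be hidden.** Let $s_1$ be uniform on $[-\sqrt3,\sqrt3]$ and let all other sources be Gaussian, in violation of Definition 1.1. Scale $s_1$ by $c$ in the inliers and by $c'$ in an $\epsilon$-fraction of outliers, where
$$c^2=1-\sqrt{\frac{2\epsilon}{3(1-\epsilon)}},\qquad c'^2=1+\sqrt{\frac{2(1-\epsilon)}{3\epsilon}}.$$
The resulting coordinate is symmetric, with variance 1 and fourth moment $\frac53\cdot\frac95=3$. It matches five Gaussian moments and has a bounded, compactly supported density.

After an unknown rotation, this is the hidden-direction problem of [10]. For fixed $\epsilon$, their bound says that polynomially many statistical queries succeed only with tolerance at most $d^{-3/2+o(1)}$, which corresponds to $d^{3-o(1)}$ samples. Our algorithms avoid this obstruction because (2) asks only for accuracy on average over the $m$ remaining sources, all of which are non-Gaussian.
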